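# Do No Harm in One Audit: The Limits of Multiaccuracy Post-Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiaccuracy post-processing removes the bias of a black-box classifier on many overlapping groups. Kim, Ghorbani and Zou showed that their algorithm at most triples the error of an audited group, up to an additive term. That algorithm needs the labels only through a fixed list of group statistics, so a single audit report is enough to run it. We determine how much harm is unavoidable for any post-processor that works from one report.

The factor 3 is attained by their algorithm, but factor 2 is achievable from the same report. To go below 2, the audit must examine finer intersections of groups than the post-processor repairs. If intersections of $k$ groups are audited and intersections of $j$ groups are made unbiased, the optimal guarantee with factor $2-\varepsilon$ has additive term $\Theta(\varepsilon^2/(k-j+1)^2)$, for every $0<\varepsilon\le1$. No other choice of tests does substantially better. For a large number $N$ of groups, factor $2-\varepsilon$ with additive term $\beta$ needs an audit of cost $N^{\Theta(\varepsilon/\sqrt\beta)}$, whereas $2N+2$ tests give factor 2.

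## 1 Introduction

The bias of a deployed classifier often becomes known through a published table. The Gender Shades study [BG18], for example, reported the error rates of commercial systems by gender, by skin type, and by their intersections. A client of such a system may hold its own unlabeled records and an auditor's table of this kind, with no access to individual labels. The client would like to remove the reported bias without making any group worse off.

Kim, Ghorbani and Zou [KGZ18], building on [HKRR18], gave an algorithm called Multiaccuracy Boost that fits this situation. Although it is iterative, with a fixed class of tests its questions about the labels never change. Their *do-no-harm* theorem bounds the new error of each audited group by three times the old error, plus a small additive term. They regarded this bound as pessimistic.

Later work on multi-group learning brings the factor down to 1 [RY21, TH22, BHH+25, NR26]. Those methods use the labels in a different way: they propose a predictor and then measure how that particular predictor performs. This leaves a basic question. *Can a classifier be repaired harmlessly from a single audit report, and if so, what must the report contain?*

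**Our contributions.** We first show that the factor 3 is not an artifact of the analysis. Multiaccuracy Boost attains it even when auditing all intersections of any fixed width (Proposition 1).

We then give a post-processor that achieves factor 2 from the basic report and improves with the width of the audit (Theorem 2). From exact statistics on $k$-wise intersections, it removes all bias on the groups themselves. On each group, it adds a mass of errors at most $1/k^2$ times the overall error of the black box. For comparison, simulating $k$ rounds of an adaptive boosting algorithm from the same statistics gives bias and harm $O(1/\sqrt k)$ by the standard analysis.

Our main lower bound shows that the whole tradeoff between the factor and the additive term is optimal up to a constant (Theorem 4). The tradeoff depends only on the *headroom*, the gap between the width audited and the width repaired. In particular, a post-processor that exactly repairs everything it audits can be forced to do constant harm, however detailed the audit is.

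Finally, we allow arbitrary tests in place of intersections (Theorem 5). Factor 2 is a sharp threshold: below it, the cost of the audit is $N$ raised to an unbounded power, which we determine up to a constant factor.

## 2 Setting and one-shot audits

**High-level setting.** Let $\mathcal D$ be a distribution on a finite set $\mathcal X$, let $y:\mathcal X\to\{0,1\}$ be the labels, and let $f_0:\mathcal X\to[0,1]$ be the black box. Our upper bounds also allow noisy labels, in which case $y(x)\in[0,1]$ is the probability of label 1. Let $\mathcal G$ be a family of $N\ge2$ groups $S\subseteq\mathcal X$, with indicators $\chi_S$.

The post-processor knows $\mathcal D$, $\mathcal G$ and $f_0$. For instance, $\mathcal D$ may be uniform on the records to be scored. It learns about $y$ only from an audit.

**Additional notation.** Write $\bar f_0=\mathbf 1[f_0>1/2]$ and $\mathcal X_b=\{x:\bar f_0(x)=b\}$. A predictor $f$ assigns each $x$ a possibly random score in $[0,1]$, and all expectations include this randomness. Its decision $\bar f$ rounds the score, and a score of exactly $1/2$ keeps the decision of $f_0$. An arbitrarily small perturbation of the scores removes the need for this tie rule. The *error mass* of $f$ on $S$ is
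$$e_S(f;y)=\Pr[x\in S,\ \bar f(x)\ne y].$$
Dividing by $\Pr[S]$ gives the error rate used in [KGZ18]. We omit $y$ when it is clear.

### 2.1 Multiaccuracy

Let $\mathcal C_k$ consist of the functions $\chi_{\mathcal X_b}\chi_{S_1}\cdots\chi_{S_l}$ with $b\in\{0,1\}$, $0\le l\le k$ and $S_1,\dots,S_l\in\mathcal G$. These are the intersections of width at most $k$, split by the black box's decision as in [KGZ18].

**Definition (Multiaccuracy).** A predictor $f$ is *$(j,\alpha)$-multiaccurate* if $|\mathbf E[t\,(f-y)]|\le\alpha$ for all $t\in\mathcal C_j$.

### 2.2 Harm from multiaccuracy

In this notation, the do-no-harm theorem of [KGZ18] says that a $(1,\alpha)$-multiaccurate $f$ satisfies
$$e_S(f)\le 3e_S(f_0)+4\alpha\qquad\text{for all }S\in\mathcal G.$$
Multiaccuracy Boost repeatedly adds multiples of tests to the logit of $f_0$. The next statement therefore applies to it for any step size and any order of updates.

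**Proposition 1.** *For every $k\ge1$, $\tau\in(0,1/3]$ and $\eta>0$, there is an instance with a group $S$ on which $f_0$ has error rate $\tau$, with the following property. For all small enough $\alpha$, every $(k,\alpha)$-multiaccurate $f$ with $\operatorname{logit}f-\operatorname{logit}f_0\in\operatorname{span}\mathcal C_k$ has error rate at least $(3-\eta)\tau$ on $S$.*

### 2.3 Auditing once

**Definition (One-shot audit).** An *audit* is a list of $Q$ tests $t:\mathcal X\to[-1,1]$, which may depend on $\mathcal G$ and $f_0$, together with a tolerance $\xi\ge0$. A *report* gives each $\mathbf E[t\,y]$ to within $\pm\xi$. The *cost* of the audit is $Q/\xi^2$. The *width-$k$ audit* uses the tests $\mathcal C_k$.

Since $\mathcal D$ is known, a report determines $\mathbf E[t(f-y)]$ to within $\pm\xi$ for every listed test $t$ and every $f$. This is why Multiaccuracy Boost needs only one report. Up to a logarithmic factor, the cost is the number of labeled examples that suffices when each example is used for one test.

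## 3 Post-processing from one audit

Let $z=|y-\bar f_0|$ indicate the mistakes of the black box. Each $t\in\mathcal C_k$ is supported on $\mathcal X_0$ or on $\mathcal X_1$. A width-$k$ report therefore converts into estimates $a_t$ of $\mathbf E[tz]$ with the same tolerance.

The algorithm chooses two functions: an estimate $g$ of $z$, and a probability $\varphi$ of overruling the black box. It minimizes the worst harm over all patterns of mistakes that are consistent with the report.

> **Algorithm 1: Minimax Repair**
>
> **Given:** estimates $(a_t)_{t\in\mathcal C_k}$ with tolerance $\xi$, a width $1\le j\le k$, and $\varepsilon\in(0,1]$.
>
> **Let:**
> - $d=k-j+1$ and $\alpha=8^d\xi$;
> - $\mathcal K$ be the set of $q\in[0,1]^{\mathcal X}$ with $|\mathbf E[tq]-a_t|\le\xi$ for all $t\in\mathcal C_k$;
> - $\mathcal F$ be the set of pairs $(g,\varphi)$ with $0\le\varphi\le g\le(1+\varphi)/2$ pointwise and $|\mathbf E[tg]-a_t|\le\alpha-\xi$ for all $t\in\mathcal C_j$;
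> - $H(\varphi;S,q)=\mathbf E\big[\chi_S\big(\varphi(1-2q)-(1-\varepsilon)q\big)\big]$.
>
> **Solve:** $\displaystyle\min_{(g,\varphi)\in\mathcal F}\ \max_{S\in\mathcal G,\ q\in\mathcal K}H(\varphi;S,q)$.
>
> **Predict:** on input $x$, set $G=1$ with probability $\varphi(x)$, and otherwise set $G=\frac{g(x)-\varphi(x)}{1-\varphi(x)}$. Output $G$ if $x\in\mathcal X_0$ and $1-G$ if $x\in\mathcal X_1$.

Dualizing the maximum over $q$ for each $S$ turns this into one linear program of size polynomial in $|\mathcal X|$ and $N^k$.

To see why its value is small, let an adversary pick a random pair $(S,q)$. The ideal response at $x$ averages $q(x)$ over the draws in which $S$ contains $x$. This involves dividing by $w(x)=\Pr[S\ni x]$, and a report of bounded width cannot certify that the result is unbiased. We replace $1/w$ by a polynomial, for which the report can. The replacement is poor only where $w$ is small, and those points seldom belong to the adversary's group.

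### 3.1 Formal guarantees of Minimax Repair

**Theorem 2.** *Algorithm 1 outputs a $(j,\alpha)$-multiaccurate predictor $f$ such that every $S\in\mathcal G$ satisfies both*
$$e_S(f)\le2e_S(f_0)+2\alpha$$
*and*
$$e_S(f)\le(2-\varepsilon)\,e_S(f_0)+\frac{\min\{1,4\varepsilon^2\}}{(k-j+1)^2}\,e_{\mathcal X}(f_0)+8\xi .$$

With $j=k=1$, the first bound gives factor 2 from $2N+2$ tests. With $j=1$, $\varepsilon=1$ and an exact report, the output is exactly unbiased on every group and
$$e_S(f)\le e_S(f_0)+e_{\mathcal X}(f_0)/k^2 .$$
The width needed does not depend on $N$ or on the target bias.

**Remark on randomness.** Suppose no point has mass above $\nu$. We can then toss the coin for each point once and fix the result. By Hoeffding's inequality, with constant probability this changes all the biases and error masses above by $O(\sqrt{\nu j\log N})$. So on a large population the predictor can be taken to be deterministic.

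**A closed form for regression.** If scores may leave $[0,1]$ and harm is measured by squared error, it is enough to blend least-squares fits of different widths. Let $P_l$ be the orthogonal projection onto $\operatorname{span}\mathcal C_l$ in $L^2(\mathcal D)$. For $l\le k$, an exact width-$k$ report determines $P_l(y-f_0)$.

**Proposition 3.** *Let $d=k-j+1$, $\delta=\pi/(2d)$, and*
$$f=f_0+\sum_{i=0}^{d-1}\big(\sin((i+1)\delta)-\sin(i\delta)\big)\,P_{j+i}(y-f_0).$$
*Then $\mathbf E[t(f-y)]=0$ for all $t\in\mathcal C_j$, and every $S\in\mathcal G$ satisfies*
$$\mathbf E[\chi_S(f-y)^2]\le\mathbf E[\chi_S(f_0-y)^2]+\sin^2\!\Big(\frac{\pi}{4d}\Big)\,\mathbf E[(f_0-y)^2].$$

## 4 Worst-case evaluation

The following lower bounds apply to computationally unbounded post-processors and to randomized predictors. In the hard instances, every group has mass at least $1/2$.

### 4.1 Headroom is necessary

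**Theorem 4.** *Let $1\le j\le k$, $d=k-j+1$, $\varepsilon\in(0,1]$ and $\beta=(\varepsilon/(500d))^2$. There is an instance with groups $S_1,\dots,S_m\in\mathcal G$ and Boolean labelings $y^1,\dots,y^m$ such that:*

1. *all the labelings have the same exact width-$k$ report;*
2. *every $(j,3^{1-j}\beta)$-multiaccurate $f$ satisfies, for at least three quarters of the indices $i$,*
$$e_{S_i}(f;y^i)>(2-\varepsilon)\,e_{S_i}(f_0;y^i)+\beta .$$

Together with Theorem 2, this shows that with exact reports and exact multiaccuracy, the optimal additive term is $\Theta(\varepsilon^2/d^2)$, uniformly in $j$, $k$ and $\varepsilon$.

The construction uses a labeling with two properties. It is so close to a threshold function that multiaccuracy forces the post-processor to reproduce it. Yet complementing it inside any one group leaves the report unchanged. The repair then turns a region on which the black box was half wrong into one on which the new classifier is almost entirely wrong.

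### 4.2 Other tests do not help

Say that a post-processor *succeeds* if its output is $(1,\beta)$-multiaccurate and
$$e_S(f)\le(2-\varepsilon)e_S(f_0)+\beta\qquad\text{for all }S\in\mathcal G.$$
The audit and the post-processor may be randomized. We require success with probability greater than $1/2$ on every instance with at most $N$ groups, however the valid report is chosen.

**Theorem 5.** *Let $\varepsilon\in(0,1]$, $0<\beta\le(\varepsilon/500)^2$ and $N\ge\beta^{-2}$.*

*(a) The least cost of an audit that permits success is $N^{\Theta(\varepsilon/\sqrt\beta)}$.*

*(b) Suppose that the tests may also depend on $\mathcal D$, that labels may be noisy, and that $\beta\le2^{-464/\varepsilon}$. Then the cost is still at least $N^{\Omega(\sqrt{\varepsilon\log(1/\beta)})}$.*

For factor exactly 2, Theorem 2 gives cost $O(N/\beta^2)$. For any fixed factor below 2, no cost polynomial in $N$ and $1/\beta$ suffices, even if the auditor knows the population in advance.

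## 5 Discussion

### 5.1 Related works

The closest work is [KGZ18], which supplies the problem, the split by $\bar f_0$, and the factor 3. The factor-2 upper bound by itself is a triangle inequality. Related arguments that convert multiaccuracy into classification guarantees appear in [CGKR25] and [Bla26], and the latter also uses randomized rounding and minimax duality. A gap between factors 3 and 2 is also known in density estimation [BKM19]. Our contribution is the tight tradeoff below 2.

Multi-group learning and its extensions [RY21, TH22, BHH+25, NR26] achieve factor 1 with a number of labeled examples logarithmic in $N$. Benyamine et al. [BBD+26] study updates that harm no downstream decision maker, certified on labeled data. Theorem 5 shows that the access to labels used for group-wise guarantees of this kind cannot be replaced by one report of polynomial cost.

One-shot audits are non-adaptive statistical queries [Kea98], which also model non-interactive local privacy [KLN+11]. Daniely and Feldman [DF19] and Dagan and Feldman [DF20] proved that learning linear separators requires interaction when the marginal distribution is unknown. The latter proof uses moment matching and random shifts, as ours does. Here the post-processor knows the marginal, and we obtain matching exponents.

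Several of our tools are borrowed. Averaging over the groups that contain a point comes from sleeping experts [FSSW97]. The polynomial in Lemma 6 is the Fejér kernel. Proposition 3 adapts the IMS localization formula of mathematical physics [Sim83]. Lemma 7 is a variant of Špalek's dual polynomial for OR [Špa08], and Lemma 8 uses the argument behind Chow's theorem [Cho61]. The passage to arbitrary tests uses Sherstov's pattern matrices [She11]. Everything we need from these sources is proved in the appendix.

### 5.2 Conclusion

One audit of the groups is enough to remove their bias, but the repair can double a group's error. Preventing this takes either further access to the labels or a report on finer intersections than those being repaired. The harm falls quadratically in the extra width, and no faster.

Two questions remain open. When tests may depend on $\mathcal D$, there is a gap between the exponents $\sqrt{\log(1/\beta)}$ and $1/\sqrt\beta$. We also do not know whether a constant number of successive audits, each of polynomial cost, can beat factor 2.

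## References

- [BBD+26] A. Benyamine, E. Berta, A. Durmus, F. Bach, M. I. Jordan. The do-no-harm contract: towards modular updating in machine learning pipelines. arXiv:2612.42330.
- [BG18] J. Buolamwini, T. Gebru. Gender Shades. FAT* 2018.
- [BHH+25] S. Balakrishnan, N. Haghtalab, D. Hsu, B. Lee, E. Zhao. Panprediction: optimal predictions for any downstream task and loss. arXiv:2510.27638.
- [BKM19] O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT 2019.
- [Bla26] G. Blanc. Robust learning with optimal error. arXiv:2604.02555.
- [CGKR25] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold. How global calibration strengthens multiaccuracy. FOCS 2025.
- [Cho61] C. K. Chow. On the characterization of threshold functions. SWCT 1961.
- [DF19] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. NeurIPS 2019.
- [DF20] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC 2020.
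- [FSSW97] Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC 1997.
- [HKRR18] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, G. Rothblum. Multicalibration. ICML 2018.
- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
- [KGZ18] M. P. Kim, A. Ghorbani, J. Zou. Multiaccuracy: black-box post-processing for fairness in classification. arXiv:1805.12317.
- [KLN+11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
- [NR26] G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.
- [RY21] G. Rothblum, G. Yona. Multi-group agnostic PAC learnability. ICML 2021.
- [She11] A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.
- [Sim83] B. Simon. Semiclassical analysis of low lying eigenvalues I. Ann. Inst. H. Poincaré A, 1983.
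- [Špa08] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.
- [TH22] C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML 2022.

## Appendix A. The factor 3 is attained

*Proof of Proposition 1.* Let $\mathcal X$ consist of the cube of pairs $(u,s)\in\{0,1\}^k\times\{0,1\}$ and one more point $\star$. The groups are $\{u_l=1\}$ for $l\le k$, the singleton $\{\star\}$, and $S=\{s=1\}\cup\{\star\}$. Writing $|u|$ for Hamming weight, set
$$f_0\equiv1/4,\qquad y(u,s)=(|u|+s)\bmod2,\qquad y(\star)=0 .$$
For small $\rho>0$, let $f^*(u,s)$ equal $1/2+\rho$ if $|u|$ is odd and $\rho$ otherwise. On the cube, take $\mathcal D$ proportional to $1/|f^*-y|$.

On $\{s=1\}$, the predictor $f^*$ misclassifies every point, while $f_0$ misclassifies only those with $|u|$ even. The ratio of these masses is $1+(1-\rho)/(1/2+\rho)$, which lies in $(3-\eta,3)$ for small $\rho$. In particular, $f_0$ has error rate above $1/3$ on $\{s=1\}$. Choose $\mathcal D(\star)$ so that its error rate on $S$ is $\tau$.

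It remains to show that $\bar f=\bar f^*$ on the cube for small $\alpha$. There, $\mathcal D\cdot(f^*-y)$ is a multiple of $(-1)^{|u|+s}$, so it is orthogonal to every polynomial of degree at most $k$. The function $\Delta=\operatorname{logit}f-\operatorname{logit}f^*$ is such a polynomial, because $f^*$ depends only on $u$. After the contribution of $\star$ is subtracted, $f$ has bias at most $2\alpha$ against each monomial of degree at most $k$. Hence
$$\sum_{\rm cube}\mathcal D\,(f-f^*)\Delta=\sum_{\rm cube}\mathcal D\,(f-y)\Delta\le C\alpha\|\Delta\|_\infty ,$$
where $C$ depends only on $k$.

Every term on the left is nonnegative. So at a point $x$ maximizing $|\Delta|$, we have $\mathcal D(x)|f(x)-f^*(x)|\le C\alpha$. Since $f^*(x)\in(0,1)$, it follows that $\|\Delta\|_\infty\to0$ as $\alpha\to0$, uniformly over $f$. ∎

## Appendix B. Analysis of Algorithm 1

### B.1 A polynomial substitute for division

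**Lemma 6.** *Let $T_d$ be the Chebyshev polynomial of degree $d\ge1$, and put*
$$R(w)=\frac{1-T_d(1-2w)}{2d^2w},\qquad P(w)=\frac{1-R(w)}{w}.$$

1. *$P$ is a polynomial of degree at most $d-2$ (zero if $d=1$), whose coefficients have absolute sum at most $6^d/2$.*
2. *On $[0,1]$, we have $0\le R\le1$ and $wR(w)\le1/d^2$.*
3. *If $d\ge2$, then $w(R(w)-1+\varepsilon)\le4\varepsilon^2/d^2$ for all $w,\varepsilon\in[0,1]$.*

*Proof.* Since $T_d(1)=1$ and $T_d'(1)=d^2$, the function $R$ is a polynomial of degree $d-1$ with $R(0)=1$. The roots of $T_d(1-2w)$ are positive, so its coefficients alternate in sign. Their absolute sum is therefore $T_d(3)\le6^d$. This proves (1).

For $w=\sin^2\theta$ with $\theta\in(0,\pi/2]$, we have $wR(w)=\sin^2(d\theta)/d^2$. Together with $|\sin d\theta|\le d\sin\theta$, this proves (2).

For (3), we claim that wherever $R(w)\neq0$,
$$\frac1{wR(w)}-\frac1w=d^2\csc^2(d\theta)-\csc^2\theta\ge\frac{d^2}4 .$$
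If $\theta\ge\pi/d$, then $\sin\theta\ge2/d$, and the difference is at least $3d^2/4$. Otherwise, consider
$$A(x)=\csc^2x-x^{-2}=\sum_{n\ne0}(x-n\pi)^{-2}.$$
This function is even and convex on $(-\pi,\pi)$, with $A(0)=1/3$. So the difference equals $d^2A(d\theta)-A(\theta)\ge(d^2-1)/3\ge d^2/4$, proving the claim.

The claim says that $R(w)\le1/(1+s)$ for $s=d^2w/4$. Maximizing over $s\ge0$,
$$w(R(w)-1+\varepsilon)\le\frac4{d^2}\Big(\frac s{1+s}-(1-\varepsilon)s\Big)\le\frac4{d^2}\big(1-\sqrt{1-\varepsilon}\big)^2\le\frac{4\varepsilon^2}{d^2}.\qquad∎$$

### B.2 Proof of Theorem 2

**Reduction to the value of the program.** Fix any $(g,\varphi)\in\mathcal F$. The variable $G$ has mean $g(x)$, and its second value lies in $[0,1/2]$. So $f$ overrules $f_0$ with probability exactly $\varphi(x)$.

On $\mathcal X_0$ we have $f-y=G-z$, and on $\mathcal X_1$ we have $f-y=z-G$. Hence $f$ is $(j,\alpha)$-multiaccurate. Moreover,
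$$e_S(f)=e_S(f_0)+\mathbf E[\chi_S\,\varphi(1-2z)],\qquad e_S(f_0)=\mathbf E[\chi_Sz].$$
Since $\chi_S$ is a sum of two tests,
$$\mathbf E[\chi_S\varphi(1-2z)]\le\mathbf E[\chi_Sg]\le e_S(f_0)+2\alpha,$$
which is the first bound.

Also $e_S(f)-(2-\varepsilon)e_S(f_0)=H(\varphi;S,z)$ and $z\in\mathcal K$. Put $\lambda=\min\{1,4\varepsilon^2\}/d^2$. It remains to show that the program has value at most $\lambda e_{\mathcal X}(f_0)+8\xi$.

The function $H$ is affine in $\varphi$ and in $q$ separately, so $q$ may be restricted to the finitely many vertices of $\mathcal K$. By the minimax theorem, it suffices to fix a distribution $\mu$ on pairs $(S,q)$ and to find $(g,\varphi)\in\mathcal F$ with $\mathbf E_\mu H\le\lambda e_{\mathcal X}(f_0)+8\xi$.

**The response to $\mu$.** Define functions on $\mathcal X$ by
$$w=\mathbf E_\mu[\chi_S],\qquad p=\mathbf E_\mu[q],\qquad r=\mathbf E_\mu[\chi_Sq]/w,$$
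with $r=0$ where $w=0$. All three take values in $[0,1]$, and $p\in\mathcal K$ by convexity. Let $s(a)=\max\{0,2a-1\}$, write $R$ for $R(w)$, and set
$$g=(1-R)\,r+R\,p,\qquad\varphi=(1-R)\,s(r)+R\,s(p).$$

**Feasibility.** Every $a\in[0,1]$ satisfies $0\le s(a)\le a\le(1+s(a))/2$. The pointwise constraints follow by taking a convex combination. Next,
$$g-p=P(w)\,w\,(r-p)=\mathbf E_\mu\big[P(w)\chi_S\,(q-p)\big].$$
Let $t\in\mathcal C_j$. The function $w$ is a convex combination of group indicators. By Lemma 6(1), $t\,P(w)\chi_S$ is thus a linear combination of tests of width at most $j+(d-2)+1=k$, with coefficients of absolute sum at most $6^d/2$.

On each such test, $q$ and $p$ differ by at most $2\xi$. Therefore
$$|\mathbf E[tg]-a_t|\le(6^d+1)\xi\le\alpha-\xi,$$
and $(g,\varphi)\in\mathcal F$.

**Payoff.** We have
$$\mathbf E_\mu H=\mathbf E[w\varphi(1-2r)]-(1-\varepsilon)\mathbf E[wr].$$
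Because $q,p\in\mathcal K$, we have $\mathbf E[\chi_Sq]\ge\mathbf E[\chi_Sp]-4\xi$, and averaging gives $\mathbf E[wr]\ge\mathbf E[wp]-4\xi$. Also $s(r)(1-2r)\le0$. Hence
$$\mathbf E_\mu H\le\mathbf E[Z]+4\xi,\qquad Z=w\big(R\,s(p)(1-2r)-(1-\varepsilon)p\big).$$

We claim that $Z\le\lambda p$ pointwise. Since $s(p)(1-2r)\le p$,
$$Z\le p\,w\,(R-1+\varepsilon).$$
By Lemma 6, this is at most $p/d^2$, and at most $4\varepsilon^2p/d^2$ when $d\ge2$.

Now let $d=1$, so that $R=1$, and suppose $Z>0$. Then $r<1/2$ and $2p-1>(1-\varepsilon)p$, and the latter gives $1-p<\varepsilon$. Moreover,
$$w(1-r)=\mathbf E_\mu[\chi_S(1-q)]\le1-p,$$
so $w<2\varepsilon$. Thus $Z\le pw\varepsilon\le2\varepsilon^2p$, which proves the claim.

Finally, $\mathbf E[p]\le e_{\mathcal X}(f_0)+4\xi$ and $\lambda\le1$. So $\mathbf E_\mu H\le\lambda e_{\mathcal X}(f_0)+8\xi$. ∎

## Appendix C. Blended regression

*Proof of Proposition 3.* Decompose the identity into the orthogonal projections
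$$\Pi_0=P_j,\qquad\Pi_i=P_{j+i}-P_{j+i-1}\quad(0<i<d),\qquad\Pi_d=I-P_k .$$
Define
$$U=\sum_i\sin(i\delta)\Pi_i,\qquad W=\sum_i\cos(i\delta)\Pi_i,\qquad J=\sum_i(-1)^i\Pi_i .$$
Telescoping gives $y-f=U(y-f_0)$. Since $P_jU=0$, this residual is orthogonal to $\mathcal C_j$.

Let $M$ be multiplication by $\chi_S$. It is self-adjoint, satisfies $0\preceq M\preceq I$, and maps $\operatorname{span}\mathcal C_l$ into $\operatorname{span}\mathcal C_{l+1}$. Hence $\Pi_iM\Pi_{i'}=0$ whenever $|i-i'|>1$, and so
$$UMU+WMW=\sum_{i,i'}\cos((i-i')\delta)\,\Pi_iM\Pi_{i'}=\cos^2(\delta/2)\,M+\sin^2(\delta/2)\,JMJ .$$
Since $WMW\succeq0$ and $JMJ\preceq I$, we obtain $UMU\preceq M+\sin^2(\delta/2)I$. Evaluating both quadratic forms at $y-f_0$ gives the result. ∎

## Appendix D. Lower bounds

### D.1 An invisible perturbation

**Lemma 7.** *For integers $d\ge1$ and $L\ge6$, there is a function $\psi:\{0,\dots,Ld^2\}\to\mathbb R$ such that:*

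1. *$\sum_t\psi(t)p(t)=0$ for every polynomial $p$ of degree at most $d$;*
2. *$\psi(0)=-1$, $\psi(1)>0$, and $\sum_{t\ge2}|\psi(t)|\le4/L$.*

*Proof.* Take the $d+2$ nodes $0,1,L,4L,\dots,d^2L$. At a node $t$, let $\psi(t)$ be proportional to $1/\prod_{t'\ne t}(t-t')$, where the product runs over the other nodes. Let $\psi=0$ elsewhere, and normalize so that $\psi(0)=-1$.

This is a divided difference of order $d+1$, which gives (1). Consecutive nodes have opposite signs, so $\psi(1)>0$. For $1\le r\le d$,
$$|\psi(Lr^2)|=\frac1{Lr^2-1}\prod_{\substack{1\le s\le d\\ s\ne r}}\frac{s^2}{|r^2-s^2|}=\frac{1}{Lr^2-1}\cdot\frac{2(d!)^2}{(d-r)!\,(d+r)!}\le\frac2{(L-1)r^2}.$$
These terms sum to at most $\pi^2/(3(L-1))\le4/L$. ∎

Fix $L=\lceil230/\varepsilon\rceil$ and $m=Ld^2+1$, so that $L\le231/\varepsilon$ and $m\le232d^2/\varepsilon$. Let $\kappa\le4/L$ be the total negative mass of $\psi$ away from $0$. Then the positive and negative parts of $\psi$ each have mass $1+\kappa$.

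For $v\in\{0,1\}^m$, define
$$\omega(v)=\psi(|v|-1)\Big/\binom{m-1}{|v|-1}\quad(v\neq0),\qquad\omega(0)=0,\qquad\Psi_i(v)=v_i\,\omega(v).$$
Then $\sum_v|\Psi_i(v)|=2(1+\kappa)$. The average of a polynomial of degree at most $d$ over $\{v:v_i=1,\ |v|=t+1\}$ is a polynomial in $t$ of degree at most $d$. So $\Psi_i$ is orthogonal to all polynomials of degree at most $d$.

### D.2 The hard instance

Let $\mathcal X$ consist of the cube of pairs $(v,u)\in\{0,1\}^m\times\{0,1\}^{j-1}$ and one more point $\star$. The groups are
$$S_i=\{v_i=1\}\cup\{\star\},\qquad\{u_l=1\}\cup\{\star\},\qquad\{\star\}.$$
Put $f_0\equiv1/4$, $\mathcal D(\star)=1/2$ and $\mathcal D(v,u)=\sigma2^{1-j}|\omega(v)|$, where $\sigma$ is the normalizing constant. Since
$$\sum_v|\omega(v)|=m\sum_t\frac{|\psi(t)|}{t+1}\le m\Big(1+\frac{1+2\kappa}2\Big)\le2m,$$
we have $\sigma\ge1/(4m)$.

On the cube, define
$$y^0=\mathbf 1\big[(-1)^{|u|}\omega(v)<0\big],\qquad y^i=y^0\oplus v_i,\qquad\ell=(-1)^{|u|}\big(\tfrac32-|v|\big),\qquad h=\mathbf 1[\ell>0].$$
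All of these functions are $0$ at $\star$. We use three facts about them:
$$\mathcal D\cdot(y^i-y^0)=\sigma2^{1-j}(-1)^{|u|}\Psi_i(v),\tag{1}$$
$$e_{S_i}(f_0;y^i)=(1+\kappa)\sigma,\qquad e_{S_i}(h;y^i)=(2+\kappa)\sigma,\tag{2}$$
$$\mathbf E[\ell\,(h-y^0)]\le m\kappa\sigma .\tag{3}$$

Fact (1) follows from $y^i-y^0=v_i(1-2y^0)$.

For (2), note that $\{v_i=1\}$ has mass $2(1+\kappa)\sigma$. On this set $y^i$ and $y^0$ are complementary, and by (1) they have the same mean. This gives the first equality. On the support of $\mathcal D$, we have $h\ne y^0$ exactly when $|v|\ge2$ and $\omega(v)<0$. This event meets each $\{v_i=1\}$ in mass $\kappa\sigma$, which gives the second equality.

On that same event $|\ell|\le|v|=\sum_iv_i$, which gives (3).

By (1), all the labelings $y^0,\dots,y^m$ have the same width-$k$ report. Indeed, a monomial of degree at most $k$ either omits a coordinate of $u$ or has degree at most $k-(j-1)=d$ in $v$. In both cases it is orthogonal to the right side of (1).

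**Lemma 8.** *Assume (1)–(3) and $\beta\le\sigma/L$. Then every $(j,3^{1-j}\beta)$-multiaccurate $f$ satisfies*
$$e_{S_i}(f;y^i)>(2-\varepsilon)e_{S_i}(f_0;y^i)+\beta$$
*for at least three quarters of the indices $i$.*

*Proof.* After the contribution of the group $\{\star\}$ is subtracted, $f$ has bias at most $2\cdot3^{1-j}\beta$ against each monomial of degree at most $j$ on the cube. The polynomial $\ell$ has degree $j$, and its coefficients have absolute sum $3^{j-1}(m+3/2)$. So $|\mathbf E[\ell(y^0-f)]|\le3m\beta$. With (3), this gives
$$\mathbf E\big[|\ell|\,|h-f|\big]=\mathbf E[\ell(h-f)]\le m\kappa\sigma+3m\beta\le7m\sigma/L .$$

On the cube, $|v|\le4|\ell|$ and $\mathbf 1[\bar f\ne h]\le2|h-f|$. Therefore
$$\sum_i\Pr[v_i=1,\ \bar f\ne h]\le56m\sigma/L .$$
By Markov's inequality, at least three quarters of the terms are at most $224\sigma/L$. For each such $i$, fact (2) gives
$$e_{S_i}(f;y^i)-(2-\varepsilon)e_{S_i}(f_0;y^i)\ge\Big(\varepsilon-\kappa-\frac{224}L\Big)\sigma\ge\frac{2\sigma}L>\beta .\qquad∎$$

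*Proof of Theorem 4.* We showed above that the reports agree. Also
$$\frac\sigma L\ge\frac1{4mL}\ge\frac{\varepsilon^2}{4\cdot232\cdot231\,d^2}\ge\Big(\frac{\varepsilon}{500d}\Big)^2,$$
so Lemma 8 applies. ∎

### D.3 Arbitrary tests

*Proof of Theorem 5(a).* For the upper bound, apply Theorem 2 with $j=1$, $k=\lceil3\varepsilon/\sqrt\beta\rceil$ and $\xi=8^{-k}\beta/2$. The bias is at most $\beta/2$, and the additive term is at most $4\beta/9+\beta/2\le\beta$. The cost is at most $8(N+1)^k64^k/\beta^2=N^{O(k)}$.

For the lower bound, take the instance of Section D.2 with $j=1$ and $d=\lfloor\varepsilon/(500\sqrt\beta)\rfloor\ge1$. Then $\beta\le\sigma/L$ and $m\le1/(1000\beta)\le\sqrt N/1000$. Put $B=\lfloor(N-1)/(2m)\rfloor$, so that $B\ge2\sqrt N$.

**Hiding the instance.** The new domain is $\{0,1\}^{m\times B}\cup\{\star\}$, again with $f_0\equiv1/4$. The groups are $\{\star\}$ and all sets $\{x_{a,l}=b\}\cup\{\star\}$, so there are $2mB+1\le N$ of them.

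For each $a\in[m]$, choose $l_a\in[B]$ and $s_a\in\{0,1\}$ uniformly and independently, and define $v_a(x)=x_{a,l_a}\oplus s_a$. Give $\star$ and $v(x)$ the distribution of Section D.2, with all other coordinates uniform and independent. The true labeling is $y^i(v(x))$ for a uniformly random $i\in[m]$. The groups and $f_0$ do not depend on these choices, so the tests are independent of them.

**The tests miss the perturbation.** Fix $i$ and a test $t$. Let $\hat t$ denote its Fourier coefficients on the uniform cube. For $I\subseteq[m]$, let $A_I=\{(a,l_a):a\in I\}$. Averaging over the unused coordinates and applying (1),
$$\mathbf E[t(y^i-y^0)]=\sum_{I\subseteq[m]}c_I\,\hat t(A_I)\,(-1)^{\sum_{a\in I}s_a},\qquad c_I=\sigma\sum_v\Psi_i(v)(-1)^{\sum_{a\in I}v_a}.$$
Here $|c_I|\le1$, and $c_I=0$ when $|I|\le d$.

Square this expression and average over $s$, which removes the cross terms. A fixed set of coordinates can equal $A_I$ for at most one $I$, and it does so with probability at most $B^{-|I|}$. By Parseval's identity, the mean square is at most $B^{-(d+1)}$.

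Suppose that $Q/\xi^2\le B^{d+1}/4$. By Markov's inequality and a union bound, with probability at least $3/4$ the exact report for $y^0$ is a valid report for $y^i$. Supply that report whenever it is valid.

**The post-processor fails.** Consider the output $f$ on the exact report for $y^0$. It is independent of $i$. Treating the unused coordinates as random coins, we may view $f$ as a randomized predictor on the instance of Section D.2.

If $f$ is not $(1,\beta)$-multiaccurate there, it fails for every $i$. Otherwise, by Lemma 8, it fails for at least three quarters of the indices. The overall probability of success is therefore at most $1/4+1/4=1/2$. So success requires
$$Q/\xi^2>B^{d+1}/4\ge N^{(d+1)/2}\ge N^{\varepsilon/(1000\sqrt\beta)}.\qquad∎$$

*Proof of Theorem 5(b).* We change the instance so that $\mathcal D$ reveals nothing. Keep $j=1$, and give every $v\in\{0,1\}^m$ the same mass $\sigma=2^{-m-1}$. Use the noisy labels
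$$y^0(0)=1,\qquad y^0(v)=\max\{0,-\omega(v)\}\quad(v\ne0),\qquad y^i=y^0+\Psi_i .$$
These lie in $[0,1]$ because $|\omega|\le1$. To see this, note that $\psi(1)\le1+\kappa\le m-1$, and that $|\psi(t)|\le1$ for all other $t$.

Fact (1) holds by definition. On $\{v_i=1\}$ we have $y^i=\max\{0,\omega\}$, so $e_{S_i}(f_0;y^i)=(1+\kappa)\sigma$. On this set, $h=\mathbf 1[|v|\le1]$ differs from $\bar f_0$ only at the $i$th unit vector, where $y^i=0$. This gives (2). Finally, $h=y^0$ when $|v|\le1$, so
$$\mathbf E[\ell(h-y^0)]\le\sigma\sum_{|v|\ge2}|v|\max\{0,-\omega(v)\}=m\kappa\sigma,$$
which is (3).

Take $d=\big\lfloor\sqrt{\varepsilon\log_2(1/\beta)/464}\big\rfloor\ge1$. Then $m\le\frac12\log_2(1/\beta)$, so $\beta\le4^{-m}\le\sigma/L$, and again $B\ge2\sqrt N$.

Hide this instance as in part (a). Whatever the hidden choices are, the resulting $\mathcal D$ puts mass $1/2$ on $\star$ and is uniform on the large cube. Tests that depend on $\mathcal D$ are therefore still independent of those choices. The argument of part (a) now gives
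$$Q/\xi^2>N^{(d+1)/2}\ge N^{\sqrt{\varepsilon\log_2(1/\beta)}/44}.\qquad∎$$
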